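# Value-at-Risk Optimization with a Hidden Environment

Claude

*Autonomous unpublished manuscript*

## Abstract

The V-UCB algorithm maximizes the *value-at-risk* (VaR) of a black-box function with regret $\tilde O(\sqrt T)$ under the squared exponential kernel, provided that it sets the environmental variable in every round. We determine how much of this guarantee survives when the environment is drawn by nature and stays hidden. For $d$-dimensional designs, the minimax regret becomes $\tilde\Theta(T^{(d+1)/(d+2)})$. This is the rate of Lipschitz bandits, although the function is analytic and the environmental distribution is known. We also find the exact exponent for every smoothness of the outcome distribution. Finally, if the environment has logarithmic dimension and can be set in $n$ of the rounds, the minimax regret is $T^{1+o(1)}\min\{n^{-1/2},T^{-1/(d+2)}\}$. Hence, discarding one of the two kinds of data is essentially optimal.

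## 1. Introduction

Suppose that a design $x\in[0,1]^d$ yields the outcome $f(x,Z)$, where $f$ is unknown and $Z$ is an *environmental random variable* with a known distribution. A risk-averse user seeks the design with the largest VaR, that is, the largest $\alpha$-quantile of the outcome. Cakmak et al. (2020) have studied *Bayesian optimization* (BO) of VaR when each experiment specifies both $x$ and $z$. In this setting, Nguyen et al. (2021) have proposed V-UCB, whose regret under the *squared exponential* (SE) kernel is $\tilde O(\sqrt T)$ for every distribution of $Z$. V-UCB relies on querying particular environments, called *lacing values*, and their Remark 1 argues informally that control of $z$ is needed. In their farming example, such control requires an indoor facility. An outdoor field reports only its yield unless every relevant condition is recorded. How far can field data replace controlled experiments?

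For the expected outcome, it can replace them entirely. The function $\mathbb E f(\cdot,Z)$ inherits the norm bound of $f$, so field data give regret $\tilde O(\sqrt T)$ (Chowdhury & Gopalan, 2017).

For VaR, the closest work is that of Torossian et al. (2019), who obtain simple regret $\tilde O(T^{-1/(d+2)})$ from field data when the quantile is Lipschitz in $x$. That rate is optimal for Lipschitz bandits (Kleinberg, 2004; Bubeck et al., 2011), but the hard instances are narrow bumps in $f$, which the SE kernel excludes. Indeed, Picheny et al. (2022) appeal to the smoothness of $f$ to model its quantile by a Gaussian process. Dey et al. (2026) recover kernel bandit rates for risk-sensitive objectives when the noise laws are known or lie in a class of low complexity. The lower bounds for kernel bandits (Scarlett et al., 2017; Ma & Scarlett, 2026) are of order $\sqrt T$ for the SE kernel, up to logarithms. To our knowledge, the whole range between $\sqrt T$ and $T^{(d+1)/(d+2)}$ has remained open. Our contributions are as follows.

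**Firstly**, we determine the minimax regret of field data up to logarithmic factors (Theorem 1). It is $T^{(d+1)/(d+2)}$ in general and $T^{d/(d+1)}$ when the outcomes have bounded densities. The exponent tends to $1/2$ as these densities become smoother. The upper bound uses a multilevel estimate of VaR (Section 3.1). The lower bound uses *ghosts*, which create a narrow peak in the VaR of an affine function (Section 3.2).

**Secondly**, we show that regret $\tilde O(\sqrt T)$ is attainable if and only if the environment is controlled in at least $T/\mathrm{polylog}\,T$ rounds (Section 3.3).

**Lastly**, for environments of dimension $\Theta(\log T)$, we determine the regret exponent for every budget $n$ of controlled rounds (Section 3.4). The accuracy $n^{-1/2}$ of V-UCB cannot be improved polynomially even by $n^{(d+2)/2}$ additional noiseless field observations.

## 2. Problem Statement and Background

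Let $\mathcal D_x=[0,1]^d$. The distribution $P$ of $Z$ is known, and its support $\mathcal D_z$ lies in the closed unit ball of $\mathbb R^{d_z}$. We assume $\|f\|_k\le B$ in the *reproducing kernel Hilbert space* (RKHS) of the SE kernel $k(w,w')=e^{-|w-w'|^2/2}$, where $w=(x,z)$. The functions
$$e^{-|w|^2/2}\,w^\beta/\sqrt{\beta!}\,,\qquad \beta\in\mathbb N_0^{d+d_z},\tag{1}$$
form an orthonormal basis of this space (Steinwart et al., 2006).

Fix $\alpha\in(0,1)$ and put $\lambda=\min\{\alpha,1-\alpha\}$. Let $F_x$ be the distribution function of $f(x,Z)$, and let $V_\alpha(x)=\inf\{y:F_x(y)\ge\alpha\}$ be its VaR. In each of $T$ rounds, the learner picks a design $x_t$ and one of two kinds of feedback:

- In a *controlled round*, it also picks $z_t\in\mathcal D_z$ and observes $f(x_t,z_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$. This is the feedback of V-UCB. At most $n$ such rounds are allowed.
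- In a *field round*, it observes only the number $f(x_t,Z_t)$, where $Z_t\sim P$ is a fresh draw.

Field outcomes are exact, so our lower bounds also hold for noisy ones. The regret is $R_T=\sum_{t\le T}(\max_xV_\alpha(x)-V_\alpha(x_t))$.

Given a smoothness $s\ge0$, we impose two conditions for every $x$.

**(A1)** $|V_{\alpha'}(x)-V_\alpha(x)|\le L|\alpha'-\alpha|$ for all $\alpha'\in(0,1)$.

**(A2)** If $s>0$, then $\|F_x\|_{C^s}\le H$. That is, the derivatives of $F_x$ up to order $\ell=\lceil s\rceil-1$ are bounded by $H$, and the last one is $(s-\ell)$-Hölder with constant $H$.

Condition (A1) makes the VaR of any single design estimable from samples at the parametric rate. Condition (A2) is void for $s=0$ and means a bounded density for $s=1$. V-UCB needs neither condition.

Let $R^*_{T,n}$ be the infimum over algorithms of the supremum of $\mathbb E R_T$ over all such pairs $(P,f)$. Our rates are expressed through
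$$\underline s=\min\{s,1\},\qquad \bar s=\max\{s,1\},\qquad \kappa=(d-\underline s)/\bar s .$$
Throughout, $T$ is sufficiently large, and $H$ is at least a constant $H_0(d,\alpha,B,L,s)$. The positive constants $c,C$ may depend on $d,\alpha,B,L,H,s,\sigma$ and on the order $r$ introduced below. The notation $\tilde O$ hides powers of $\log T$.

We use the following guarantee of Nguyen et al. (2021, Section 3.2). Let $\gamma_n$ be the maximum information gain of $n$ observations. With probability at least $1-1/T$, V-UCB incurs regret $O(\sqrt{n\beta_n\gamma_n})$ in $n$ controlled rounds and recommends a design that is $O(\sqrt{\beta_n\gamma_n/n})$-optimal, where $\beta_n=O(\gamma_n+\log T)$. Playing this design in all remaining rounds gives
$$R^*_{T,n}\le C(\gamma_T+\log T)\,T/\sqrt n\qquad(1\le n\le T).\tag{2}$$
For fixed $d_z$, $\gamma_T$ is polylogarithmic (Srinivas et al., 2010).

## 3. BO of VaR with a Hidden Environment

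### 3.1. A Multilevel Estimate of VaR and the Query Selection Strategy

Estimating VaR separately at each point of an $\varepsilon$-grid takes about $\varepsilon^{-d-2}$ field rounds. To do better, we split $F_x$ into its details at the scales $2^{-j}$ of the outcome. The $j$-th detail varies with $x$ at scale $2^{-j}$, so coarse details need few designs. Fine details need many designs, but (A2) makes their variance small. This balance follows multilevel parametric integration (Heinrich & Sindambiwe, 1999). To avoid querying poor designs, we interpolate from barycentric spanners (Awerbuch & Kleinberg, 2004).

**Lemma 1.** *Let $T^{-1/2}\le\varepsilon\le\lambda/4$, and let $\mathcal X$ be a set of at most $(T+1)^d$ designs. From $\tilde O(\varepsilon^{-\kappa-2})$ field rounds at designs in $\mathcal X$, one can compute $\hat V$ such that*
$$\max_{x\in\mathcal X}|\hat V(x)-V_\alpha(x)|\le(2L+2)\varepsilon$$
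*with probability at least $1-T^{-2}$. Neither the procedure nor its cost depends on $P$ or $d_z$.*

The proof is in Appendix A. The lemma yields the following algorithm, which stops whenever the horizon is reached.

> **Algorithm 1: Multilevel VaR Elimination**
>
> 1. Set $\mathcal X=\{0,1/T,\dots,1\}^d$ and $\varepsilon=\lambda/4$.
> 2. While $\varepsilon\ge T^{-1/(\kappa+2)}$: compute $\hat V$ by Lemma 1, delete every $x$ with $\hat V(x)<\max_{\mathcal X}\hat V-(4L+4)\varepsilon$, and halve $\varepsilon$.
> 3. Play any remaining design until round $T$.

### 3.2. Ghosts and the Minimax Regret of Field Rounds

A matching lower bound needs a narrow peak in VaR that can hardly be detected from other designs. We build one for the affine outcome $A+\langle U,\xi\rangle$, where $(A,U)\in\mathbb R\times\mathbb R^m$ is random and $\xi$ plays the role of the design.

The outcome laws form the Radon transform of the law of $(A,U)$. This fact is used to estimate coefficient distributions in random coefficient regression (Beran et al., 1996; Gaillac & Gautier, 2019). Our perturbation adapts the classical non-uniqueness for the interior problem of tomography (Natterer, 1986). It is also related in spirit to the hidden-direction distributions of Diakonikolas et al. (2017).

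**Definition 1 (Ghosts).** A *ghost of order $r$* is a smooth real function $\Gamma(a,u)$, supported in the unit ball and invariant under rotations of $u$, such that for all $h>0$, $\xi\in\mathbb R^m$ and $y\in\mathbb R$,
$$\int_{\{ha+\langle u,\xi\rangle\le y\}}\Gamma(a,u)\,da\,du=(h/\rho)^r\,N(y/\rho),\qquad \rho=\sqrt{h^2+|\xi|^2}.\tag{3}$$
Here $N$ is a smooth function that is supported in $[-1,1]$ and equals $1$ on $[-\frac12,\frac12]$.

Thus, a ghost moves probability across the level $0$ without changing the outcome density near $0$, and its effect fades once $|\xi|\gg h$. The next lemma is proved in Appendix B.

**Lemma 2 (Existence of ghosts).** *For every $m\ge1$ and odd $r\ge1$, there is a ghost $\Gamma=\partial_a^r\varphi$, where $\varphi$ is smooth and compactly supported.*

Fix a width $h\in(0,1]$. We plant a ghost in a mixture of two measures.

- The *sloped part* $S_1$ is a probability law under which $A$ and $U$ are independent and $U$ is uniform on the unit ball. Let $q^\circ$ be a fixed smooth even density that is supported in $[-7,7]$ and equals $1/12$ on $[-5,5]$. The law of $A$ is $q^\circ$, possibly convolved with a symmetric law on $[-1,1]$. No constant will depend on the latter.
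- The *flat part* $S_0$ has $U=0$. It gives mass $\alpha-\lambda/2$ to $A<0$ and mass $1-\alpha-\lambda/2$ to $A>0$. Given its sign, $|A|$ has density $g$. For $s\ge1$, $g$ is a fixed smooth density $g^\circ$ supported in $[1,2]$. For $s<1$, $g=h^sg_h+(1-h^s)g^\circ$, where $g_h$ is the density proportional to $y^{-2}$ on $[h/2,3]$.

For $|\theta|\le1$ and a small constant $c_0>0$, define
$$Q_*=S_0+\lambda S_1,\qquad Q_\theta=S_0+\lambda(1+w_\theta)S_1,\qquad w_\theta(a,u)=-c_0h^{\bar s-1}\,\Gamma\Big(\frac{a+\langle u,\theta\rangle}{h},u\Big).$$
Let $Q^\xi$ denote the law of $A+\langle U,\xi\rangle$ under $Q$. Put $\varepsilon_h=c_0h^{\bar s}/\mathrm{vol}_m$, where $\mathrm{vol}_m$ is the volume of the unit ball in $\mathbb R^m$.

**Lemma 3.** *Let $|\theta|,|\xi|\le1$ and $\rho=\sqrt{h^2+|\xi-\theta|^2}$. Then $Q_\theta$ is a probability law, and:*

*(a) The $\alpha$-quantile of $Q_\theta^\xi$ is $\varepsilon_h(h/\rho)^r$.*

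*(b) $\mathrm{KL}(Q_*^\xi\,\|\,Q_\theta^\xi)\le Ch^{2\bar s-\underline s}(h/\rho)^{2r-1}$.*

*(c) $Q_\theta^\xi$ has density at least $\lambda/24$ on $[-3,3]$, and it satisfies (A1) and (A2) with constants independent of $h,\theta,\xi$.*

The proof is in Appendix C. The flat part puts mass where the ghost changes the density, which conceals the change. It leaves a neighborhood of the quantile empty, so the quantile still moves.

Since $P$ is known, the location $\theta$ must be encoded in $f$. We map the designs to a sphere and let $f$ apply an unknown rotation to $U$. This gives the following theorem, which is proved in Appendix E.

**Theorem 1.** *For every $s\ge0$ and $d_z\ge d+2$,*
$$c\,T^{\frac{\kappa+1}{\kappa+2}}\le R^*_{T,0}\le\tilde O\big(T^{\frac{\kappa+1}{\kappa+2}}\big).$$
*Algorithm 1 attains the upper bound. The exponent is $\frac{d+1}{d+2}$ for $s=0$, and $\frac{d+s-1}{d+2s-1}$ for $s\ge1$.*

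**Remark 1.** The lower bound also holds for outcomes that are exactly affine in $x$, with bounded random coefficients of unknown law. After division by $T$, it holds for simple regret too (Appendix E). Hence, the exponent of Torossian et al. (2019) cannot be improved even for affine outcomes.

### 3.3. On the Number of Controlled Rounds

With $n$ controlled rounds, the learner can find the unknown rotation only to within about $n^{-1/2}$. A region of that size still has room for many peaks. The resulting bound is also proved in Appendix E.

**Theorem 2.** *For every $s\ge0$, $d_z\ge d+2$ and $1\le n\le T^{1/\bar s}$,*
$$R^*_{T,n}\ge c\,T\,(Tn^{d/2})^{-1/(\kappa+2)}.$$

Combining the case $s=0$ with (2) gives the following.

**Corollary 2.1.** *For $s=0$, fixed $d_z\ge d+2$ and $1\le n\le T$,*
$$c\sqrt T\,(T/n)^{\frac{d}{2d+4}}\le R^*_{T,n}\le\tilde O\big(\sqrt T\,(T/n)^{1/2}\big).$$
*In particular, regret $\tilde O(\sqrt T)$ is attainable if and only if $T/n$ is at most polylogarithmic in $T$.*

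### 3.4. Field Rounds Do Not Improve V-UCB

Theorem 2 leaves room for a natural strategy: learn $f$ roughly in controlled rounds, then refine the design in the field. We show that this strategy brings no polynomial gain once the environment has logarithmic dimension. In that dimension, $\gamma_T$ is still $T^{o(1)}$, so V-UCB keeps its exponent.

**Theorem 3.** *Let $0\le s\le1$ and $d_z=\lceil3d\log_2T\rceil$. Uniformly over $1\le n\le T$,*
$$R^*_{T,n}=T^{1+o(1)}\min\big\{n^{-1/2},\;T^{-1/(d+2-s)}\big\}.$$
*This rate is attained either by V-UCB followed by its recommendation, which ignores all field outcomes, or by Algorithm 1, which uses no controlled round.*

The proof is in Appendix F. It constructs one distribution $P$ for which a change in $f$ of size roughly $h$ can place a peak of height about $h$ *anywhere* in the cube. The environment has two coordinates for each binary digit of the peak's location, and $f$ adds one coordinate from each pair. These coordinates are additive shares of the phase of a random plane wave, as in protocols for private computation (Feige et al., 1994). Averaging over the wave's frequency produces a ghost at the location given by the digits.

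## 4. Conclusion

When the environment is hidden, the minimax regret for the VaR of an analytic function is set by the smoothness of the outcome distribution. Without such smoothness, the problem is as hard as a Lipschitz bandit, and the guarantee of V-UCB requires control in at least an inverse polylogarithmic fraction of the rounds.

Our lower bounds are worst-case over $P$, as is the guarantee of V-UCB, and the hard distributions depend on $T$ and $n$. We do not determine the rate for a prescribed distribution such as the uniform one. For fixed $d_z$ and intermediate $n$, the gap in Corollary 2.1 also remains open.

## References

Awerbuch, B. and Kleinberg, R. Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches. *STOC*, 2004.

Beran, R., Feuerverger, A., and Hall, P. On nonparametric estimation of intercept and slope distributions in random coefficient regression. *Ann. Statist.*, 1996.

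Bubeck, S., Munos, R., Stoltz, G., and Szepesvári, C. X-armed bandits. *JMLR*, 2011.

Cakmak, S., Astudillo, R., Frazier, P., and Zhou, E. Bayesian optimization of risk measures. *NeurIPS*, 2020.

Chowdhury, S. R. and Gopalan, A. On kernelized multi-armed bandits. *ICML*, 2017.

Dey, D., Bhore, S., and Ghosh, A. Risk-sensitive non-parametric and kernel bandits. arXiv:2611.06489, 2026.

Diakonikolas, I., Kane, D., and Stewart, A. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

Feige, U., Kilian, J., and Naor, M. A minimal model for secure computation. *STOC*, 1994.

Gaillac, C. and Gautier, E. Adaptive estimation in the linear random coefficients model when regressors have limited variation. arXiv:1905.06584, 2019.

Heinrich, S. and Sindambiwe, E. Monte Carlo complexity of parametric integration. *J. Complexity*, 1999.

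Hörmander, L. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

Kleinberg, R. Nearly tight bounds for the continuum-armed bandit problem. *NeurIPS*, 2004.

Ma, C. and Scarlett, J. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.

Natterer, F. *The Mathematics of Computerized Tomography*. Wiley, 1986.

Nguyen, Q. P., Dai, Z., Low, B. K. H., and Jaillet, P. Value-at-risk optimization with Gaussian processes. *ICML*, 2021.

Picheny, V., Moss, H., Torossian, L., and Durrande, N. Bayesian quantile and expectile optimisation. *UAI*, 2022.

Scarlett, J., Bogunovic, I., and Cevher, V. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*, 2017.

Srinivas, N., Krause, A., Kakade, S., and Seeger, M. Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*, 2010.

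Steinwart, I., Hush, D., and Scovel, C. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inf. Theory*, 2006.

Torossian, L., Garivier, A., and Picheny, V. X-armed bandits: Optimizing quantiles, CVaR and other risks. *ACML*, 2019.

## A. Proof of Lemma 1

**Analyticity.** By (1) and the Cauchy–Schwarz inequality, $f(\cdot,z)$ extends to an entire function with $|f(x+ix',z)|\le Be^{|x'|^2}$. Cauchy's estimate then gives
$$|f(x+w,z)-f(x,z)|\le C\|w\|_\infty\qquad(x\in\mathbb R^d,\ w\in\mathbb C^d,\ \|w\|_\infty\le1).\tag{4}$$

**Smoothing.** Let $\Psi(y)=\int_{-\infty}^y\Psi'$. For $s\le1$, take $\Psi'$ to be the standard normal density. For $s>1$, multiply this density by a polynomial so that its integral is $1$ and its moments of orders $1,\dots,\lceil s\rceil-1$ vanish. In both cases, $\Psi$ is entire and bounded on every horizontal strip.

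Let $J$ be the least integer with $2^{-J}\le\varepsilon^{1/\bar s}/\log T$, and put
$$G(x,y)=\mathbb E\,\Psi\big(2^J(y-f(x,Z))\big)=\int F_x(y-2^{-J}u)\Psi'(u)\,du.$$
Then
$$F_x(y-\varepsilon)-\varepsilon\le G(x,y)\le F_x(y+\varepsilon)+\varepsilon.\tag{5}$$
For $s\le1$, this holds because the normal law has mass at most $1/T$ outside $[-\log T,\log T]$. For $s>1$, Taylor's theorem and (A2) give $|G(x,y)-F_x(y)|\le C2^{-Js}\le\varepsilon$.

**Levels.** Let $\Psi_0=\Psi$, and $\Psi_j(u)=\Psi(2^ju)-\Psi(2^{j-1}u)$ for $j\ge1$. Then $G=\sum_{j=0}^JG_j$, where $G_j(x,y)=\mathbb E\,\Psi_j(y-f(x,Z))$.

For $j\ge1$, we have $|\Psi_j(u)|\le Ce^{-2^j|u|}$. Also, $P(|f(x,Z)-y|\le u)\le Cu^{\underline s}$ by (A2). Summing over shells of width $2^{-j}$ gives
$$\mathbb E\,\Psi_j(y-f(x,Z))^2\le C2^{-j\underline s},\tag{6}$$
which is trivial for $j=0$.

Partition $\mathcal D_x$ into $2^{jd}$ cubes of side $2^{-j}$. On the complex polydisc of radius $2^{-j}$ around the center of a cube, (4) gives $|\mathrm{Im}\,2^jf|\le C$. Hence, $G_j(\cdot,y)$ is holomorphic and bounded by $C$ there, and its Taylor term of multi-index $\beta$ is at most $C2^{-|\beta|}$ on the cube. So $G_j(\cdot,y)$ is within $CT^{-2}$, on the cube, of a polynomial of degree at most $\lceil2\log_2T\rceil$ in each variable. These polynomials form a space of dimension $D=O(\log^dT)$.

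**Interpolation.** Restrict this space to the points of $\mathcal X$ in the cube, if there are any, and fix a basis of the restriction. Among these points, choose as many nodes $x_i$ as there are basis functions so as to maximize the absolute value of the evaluation determinant. By Cramer's rule, every polynomial $p$ in the space satisfies $p(x)=\sum_i\ell_i(x)p(x_i)$ at these points, with $|\ell_i(x)|\le1$. Therefore,
$$\Big|G_j(x,y)-\sum_i\ell_i(x)G_j(x_i,y)\Big|\le C(D+1)T^{-2}.\tag{7}$$

**Sampling.** Let $\varepsilon'=\varepsilon/(2D(J+1))$ and $\mathcal Y=\{y\in\varepsilon\mathbb Z:|y|\le B+2L+2\}$. At each node of level $j$, use
$$n_j=\big\lceil C\log T\,\big(2^{-j\underline s}/\varepsilon'^2+1/\varepsilon'\big)\big\rceil$$
field rounds. There are polynomially many combinations of levels, nodes and thresholds $y\in\mathcal Y$. By (6) and Bernstein's inequality, all sample means of $\Psi_j(y-f(x_i,Z))$ are within $\varepsilon'$ of $G_j(x_i,y)$ with probability at least $1-T^{-2}$. Since $2^{J\underline s}=\tilde O(1/\varepsilon)$, the number of rounds is at most
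$$\sum_{j\le J}2^{jd}Dn_j=\tilde O\big(2^{J(d-\underline s)}\varepsilon^{-2}\big)=\tilde O(\varepsilon^{-\kappa-2}).$$

Substitute the sample means into the interpolant in (7) and sum over $j$ to obtain $\hat G$. On the event above, $|\hat G-G|\le\varepsilon$ on $\mathcal X\times\mathcal Y$.

**Inversion.** Let $\hat V(x)$ be the least $y\in\mathcal Y$ with $\hat G(x,y)\ge\alpha$, or $0$ if there is none.

If $\hat G(x,y)\ge\alpha$, then (5) gives $F_x(y+\varepsilon)\ge\alpha-2\varepsilon$, so $y\ge V_\alpha(x)-(2L+1)\varepsilon$ by (A1). Conversely, if $y\ge V_\alpha(x)+(2L+1)\varepsilon$, then $F_x(y-\varepsilon)\ge\alpha+2\varepsilon$, so $\hat G(x,y)\ge\alpha$. Since $|V_\alpha|\le B$ and $\mathcal Y$ has spacing $\varepsilon$, the lemma follows. ∎

## B. Proof of Lemma 2

Since $r-1$ is even, there is a smooth even function $M$, supported in $[-1,1]$, that equals $y^{r-1}/(r-1)!$ on $[-\frac12,\frac12]$. Put $N=M^{(r-1)}$.

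The Fourier transform $\hat M$ is even and entire, with $|\hat M(\omega)|\le Ce^{|\mathrm{Im}\,\omega|}$. Hence, $\zeta\mapsto\hat M(\sqrt{\zeta\cdot\zeta})$ is entire on $\mathbb C^{m+1}$, where $\zeta\cdot\zeta=\sum_i\zeta_i^2$. It is bounded by $Ce^{|\mathrm{Im}\,\zeta|}$, because
$$\big(\mathrm{Im}\sqrt{\zeta\cdot\zeta}\big)^2=\tfrac12\big(|\zeta\cdot\zeta|-\mathrm{Re}\,(\zeta\cdot\zeta)\big)\le|\mathrm{Im}\,\zeta|^2.$$
By the Paley–Wiener–Schwartz theorem (Hörmander, 1983, Theorem 7.3.1), an entire function with this bound is the Fourier transform of a distribution $\varphi$ supported in the closed unit ball. On $\mathbb R^{m+1}$, this transform is real, radial and rapidly decreasing. So $\varphi$ is a smooth real radial function.

Let $\Gamma=\partial_a^r\varphi$, and let $e=(h,\xi)/\rho$. The image of the signed measure $\Gamma$ under $w\mapsto\langle e,w\rangle$ has Fourier transform $\hat\Gamma(\omega e)=(i\omega h/\rho)^r\hat M(\omega)$. Its density is therefore $(h/\rho)^rM^{(r)}$. Integrating up to $y/\rho$ gives (3). ∎

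## C. Proof of Lemma 3

Choose $c_0$ so that $|w_\theta|\le1/2$ and $\varepsilon_h\le h/4$. Put $q_0=\lambda/12$, and let $F_*$ and $F_\theta$ be the distribution functions of $Q_*^\xi$ and $Q_\theta^\xi$.

The support of $w_\theta$ lies in $\{|a|\le2,\ |u|\le1\}$, where $S_1$ has the constant density $1/(12\,\mathrm{vol}_m)$. The substitution $a'=(a+\langle u,\theta\rangle)/h$ turns $a+\langle u,\xi\rangle$ into $ha'+\langle u,\xi-\theta\rangle$. So (3) gives
$$F_\theta(y)-F_*(y)=-q_0\,\varepsilon_h(h/\rho)^rN(y/\rho).\tag{8}$$
Letting $y\to\infty$ shows that $\int w_\theta\,dS_1=0$. Thus, $Q_\theta$ is a probability law, and $Q_\theta\ge Q_*/2$.

**(a)** Under $S_1$, the outcome is symmetric and has density $1/12$ on $[-3,3]$. The flat part has no mass in $(-h/2,h/2)$. Since $\rho\ge h$, (8) gives
$$F_\theta(y)=\alpha+q_0y-q_0\varepsilon_h(h/\rho)^r\qquad(|y|\le h/2),$$
which proves (a).

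**(b)** Let $p_*$ and $p_\theta$ be the two densities. For $h/2\le|y|\le3$,
$$p_*(y)\ge c\,h^{1+\underline s}y^{-2}.$$
For $s<1$, this follows from $g_h(y)\ge h/(2y^2)$. For $s\ge1$, it follows from $p_*\ge q_0$.

By (8), $|p_\theta-p_*|\le C\varepsilon_hh^r\rho^{-r-1}$, and the difference vanishes unless $\rho/2\le|y|\le\rho$. Since $h\le\rho\le\sqrt5$,
$$\mathrm{KL}(p_*\|p_\theta)\le\int\frac{(p_*-p_\theta)^2}{p_\theta}\le2\int\frac{(p_*-p_\theta)^2}{p_*}\le C\varepsilon_h^2h^{2r}\rho^{-2r-2}\cdot\rho\cdot\frac{\rho^2}{h^{1+\underline s}},$$
which is the stated bound.

**(c)** The law $Q_\theta^\xi$ is supported in $[-9,9]$, has density at least $q_0/2$ on $[-3,3]$, and has its $\alpha$-quantile in $[-1,1]$. If $|\alpha'-\alpha|<q_0$, its quantiles at $\alpha$ and $\alpha'$ differ by at most $2|\alpha'-\alpha|/q_0$. Otherwise, they differ by at most $18\le18|\alpha'-\alpha|/q_0$. This proves (A1).

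For $0<s\le1$, the sloped part and $g^\circ$ contribute bounded densities. When $s<1$, we have $g_h\le4/h$, so $h^sg_h$ gives mass at most $h^s\min\{1,4u/h\}\le4u^s$ to an interval of length $u$. For $s>1$, the derivatives of $F_*$ are bounded in terms of $q^\circ$ and $g^\circ$, and (8) has $C^s$ norm at most $C\varepsilon_hh^{-s}\le C$. This proves (A2). ∎

**Remark 2.** For $s\le1$, the proof of (c) uses only that the perturbed sloped part lies between $S_1/2$ and $3S_1/2$, and that the $\alpha$-quantile lies in $[-1,1]$. Its constants are then independent of $r$.

## D. From Ghosts to Regret

Let $r>d$ be odd. Let $\psi$ map $\mathcal D_x$ continuously into the unit ball of $\mathbb R^m$, with $|\psi(x)-\psi(x')|\ge c|x-x'|$. Let $E$ be a continuous function with $c\le E\le C$, and let $\mathcal G\subset h\mathbb Z^d\cap\mathcal D_x$.

**Lemma 4.** *Suppose that one distribution $P$ and functions $f_*$ and $f_v$, $v\in\mathcal G$, satisfy the following for all $v$ and $x$:*

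*(i) The law of $f_v(x,Z)/E(x)$ is within total variation distance $\Delta$ of $Q_{\psi(v)}^{\psi(x)}$.*

*(ii) $|f_v(x,z)-f_*(x,z)|\le\tau$ for all $z\in\mathcal D_z$.*

*Suppose also that each of*
$$T\Delta,\qquad\Delta/\varepsilon_h,\qquad n\tau^2,\qquad1/|\mathcal G|,\qquad Th^{2\bar s-\underline s}/|\mathcal G|$$
*is below a sufficiently small constant. Then every algorithm has $\mathbb ER_T\ge cT\varepsilon_h$ on some $(P,f_v)$. Likewise, every final recommendation has expected simple regret at least $c\varepsilon_h$ on some $(P,f_v)$.*

*Proof.* Put $\rho_v(x)=\sqrt{h^2+|\psi(x)-\psi(v)|^2}$. By (i) and Lemma 3(a, c), the VaR of $f_v$ is within $C\Delta$ of $\bar V_v(x)=E(x)\varepsilon_h(h/\rho_v(x))^r$.

Let $\mathcal B_v=\{x:\bar V_v(x)>\bar V_v(v)/2\}$. Under $f_v$, every design outside $\mathcal B_v$ has regret at least $c\varepsilon_h$. The set $\mathcal B_v$ lies within distance $Ch$ of $v$, so each design belongs to at most $C$ of these sets. Summing over the grid and using $2r-1>d$ also gives $\sum_v(h/\rho_v(x))^{2r-1}\le C$.

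Run the algorithm, with input $P$, in the following experiments. Under $\mathbb P_v$, controlled rounds use $f_v$, and a field round at $x$ returns $E(x)$ times a draw from $Q_{\psi(v)}^{\psi(x)}$. Under $\mathbb P_*$, they use $f_*$ and $Q_*^{\psi(x)}$ instead. The true experiment for $f_v$ is within total variation distance $T\Delta$ of $\mathbb P_v$. The chain rule and Lemma 3(b) give
$$\frac1{|\mathcal G|}\sum_v\mathrm{KL}(\mathbb P_*\|\mathbb P_v)\le\frac{n\tau^2}{2\sigma^2}+\frac{Ch^{2\bar s-\underline s}}{|\mathcal G|}\,\mathbb E_*\sum_{t\le T}\sum_v\Big(\frac h{\rho_v(x_t)}\Big)^{2r-1}\le\frac18 .$$
By the inequalities of Pinsker and Jensen, the average total variation distance between $\mathbb P_*$ and $\mathbb P_v$ is at most $1/4$.

Let $X_v\in[0,1]$ be the fraction of rounds spent in $\mathcal B_v$. Since $\sum_vX_v\le C$, the true expectation of $X_v$ under $f_v$, averaged over $v$, is at most $C/|\mathcal G|+1/4+T\Delta\le1/2$. This proves the first claim. For the second, let $X_v$ indicate that the recommendation lies in $\mathcal B_v$. ∎

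The next lemma places our instances in the RKHS. For a vector $p(x)$ of polynomials, let $|p|$ be the Euclidean norm of the list of all its coefficients.

**Lemma 5.** *Let $W$ be a random vector of dimension at most $d_z$ with $|W|\le12$. There is a random vector $Z$ in the unit ball of $\mathbb R^{d_z}$, and a linear map $p\mapsto f_p$ on vectors of polynomials of degree at most two, such that*
$$f_p(x,Z)=e^{-|x|^2/2}\langle p(x),W\rangle,\qquad\sup|f_p|\le\|f_p\|_k\le30|p|.$$

*Proof.* Pad $W$ and $p$ with zeros. The map $\chi(z)=20ze^{-|z|^2/2}$ is a homeomorphism from the closed unit ball onto the closed ball of radius $20e^{-1/2}>12$. Take $Z=\chi^{-1}(W)$ and $f_p(x,z)=e^{-|x|^2/2}\langle p(x),\chi(z)\rangle$. Every monomial that occurs has $\beta!\le2$, so (1) gives $\|f_p\|_k\le20\sqrt2\,|p|$. The bound on the supremum follows from $k(w,w)=1$. ∎

## E. Proofs of Theorems 1 and 2

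**Proof of Theorem 2.** Let $r$ be the least odd integer above $d$. Take $m=d+1$ and the inverse stereographic projection
$$\psi(x)=\frac{(1-|x|^2,\,2x)}{1+|x|^2},\qquad|\psi(x)-\psi(x')|=\frac{2|x-x'|}{\sqrt{(1+|x|^2)(1+|x'|^2)}}.$$
Let $W=(A,U)\sim Q_{\psi(0)}$, and let $P$ be the law of the vector $Z$ from Lemma 5.

Let $O_v$ be the planar rotation that takes $\psi(0)$ to $\psi(v)$, so that $\|O_v-I\|\le2|v|$. The measures $S_0,S_1$ and the ghost are invariant under rotations of $u$. Hence, $(A,O_vU)\sim Q_{\psi(v)}$.

Let $f_v$ be the function that Lemma 5 assigns to
$$p_v(x)=c_*(1+|x|^2)\big(1,\;O_v^\top\psi(x)\big),$$
and let $f_*=f_0$. Then
$$f_v(x,Z)=E(x)\big(A+\langle O_vU,\psi(x)\rangle\big),\qquad E(x)=c_*(1+|x|^2)e^{-|x|^2/2}.$$
So condition (i) of Lemma 4 holds with $\Delta=0$, and $\sup|f_v-f_*|\le C|v|$. By Lemmas 3(c) and 5, a small constant $c_*$ ensures $\|f_v\|_k\le B$ and (A1). Condition (A2) then holds for $H\ge H_0$.

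Choose
$$\delta=c_1n^{-1/2},\qquad h=c_2(Tn^{d/2})^{-1/(\bar s(\kappa+2))},\qquad\mathcal G=h\mathbb Z^d\cap[0,\delta)^d.$$
Condition (ii) holds with $\tau=C\delta$, so $n\tau^2$ is small when $c_1$ is small. Note that $\bar s(\kappa+2)=2\bar s-\underline s+d$. Since $T\ge n^{\bar s}$, it follows that $h\le c_2n^{-1/2}$. Therefore,
$$|\mathcal G|\ge(\delta/h)^d\ge(c_1/c_2)^d,\qquad\frac{Th^{2\bar s-\underline s}}{|\mathcal G|}\le\frac{Th^{\bar s(\kappa+2)}}{\delta^d}=\frac{c_2^{\bar s(\kappa+2)}}{c_1^d}.$$
For small $c_2$, Lemma 4 gives $R^*_{T,n}\ge cTh^{\bar s}$, which is the claim. ∎

**Proof of Theorem 1.** The lower bound follows from Theorem 2, since $R^*_{T,0}\ge R^*_{T,1}$.

For the upper bound, a quantile changes by at most the uniform change in the outcome. So $V_\alpha$ is Lipschitz by (4), and the best point of the initial grid is $C/T$-optimal.

With probability at least $1-1/T$, the conclusion of Lemma 1 holds in every completed phase. The best grid point is then never deleted, and all designs that survive phase $\varepsilon$ are $C\varepsilon$-optimal. Every design is $2B$-optimal in the first phase. Hence, phase $\varepsilon$ incurs regret $\tilde O(\varepsilon^{-\kappa-1})$. These terms sum to $\tilde O(T^{(\kappa+1)/(\kappa+2)})$. Step 3 incurs at most $CT\cdot T^{-1/(\kappa+2)}$, and the failure event contributes at most $2B$. ∎

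**Proof of Remark 1.** Take $m=d$, $\psi(x)=x/\sqrt d$ and $E=1$. Let $Z$ list independent vectors $(A_v,U_v)\sim Q_{\psi(v)}$, and let $f_v(x,Z)=A_v+\langle U_v,\psi(x)\rangle$. Apply Lemma 4 without controlled rounds, using the $h$ and $\mathcal G$ chosen above for $n=1$. ∎

## F. Proof of Theorem 3

Here $\bar s=1$ and $\kappa+2=d+2-s$.

### F.1. The Upper Bound

The bound for Algorithm 1 does not depend on $d_z$. By (2), it remains to show that $\gamma_T=T^{o(1)}$.

Split the expansion of $k$ in the basis (1) into the terms of degree at most $\ell$ and the rest, where $\ell=\lceil C\log T/\log\log T\rceil$. Since $|w|^2\le d+1$, the second kernel has diagonal at most $(d+1)^{\ell+1}/(\ell+1)!\le1/T$. The first has rank at most $D=\binom{d+d_z+\ell}{\ell}$, and $\log D=O(\ell\log\log\log T)=o(\log T)$.

For their Gram matrices $K_1,K_2$ at any $T$ points,
$$\log\det\big(I+\sigma^{-2}(K_1+K_2)\big)\le\log\det(I+\sigma^{-2}K_1)+\sigma^{-2}\,\mathrm{tr}K_2\le D\log(1+T/\sigma^2)+\sigma^{-2}.$$
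The maximum of the left side is $2\gamma_T$, so $\gamma_T=T^{o(1)}$.

### F.2. The Lower Bound

**Parameters.** Fix $\eta\in(0,1/12]$ and an odd $r>\max\{d,3/\eta\}$. Take $m=d$ and $\psi(x)=x/\sqrt d$. Let $h$ be the largest power of $1/2$ with
$$h\le T^{-3\eta}\min\{n^{-1/2},\,T^{-1/(\kappa+2)}\}.$$
Put $\delta=hT^{2\eta}$, $\mathcal G=h\mathbb Z^d\cap[0,1)^d$ and $J=d\log_2(1/h)$. For large $T$, uniformly in $n$, we have $h\ge1/T$, $J\le d\log_2T$ and $J\delta\le1$.

Each $v\in\mathcal G$ has binary digits $b_1(v),\dots,b_J(v)$. Since $\psi$ is linear, there are fixed vectors $\theta_j$ with $\psi(v)=\sum_jb_j(v)\theta_j$.

**The ghost as a random wave.** Write $\Gamma(a,u)=\int\tilde\Gamma(\omega,u)e^{i\omega a}\,d\omega$. Since $\Gamma=\partial_a^r\varphi$ with $\varphi$ smooth and compactly supported,
$$|\tilde\Gamma(\omega,u)|\le C|\omega|^r(1+|\omega|)^{-r-2}$$
uniformly in $u$. Let $\Omega$ be a random frequency whose density $p_\Omega$ is proportional to the right side, and put $\mu=-c_0\tilde\Gamma/p_\Omega$. After decreasing $c_0$, we have $|\mu|\le1/2$ and
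$$w_\theta(a,u)=\mathbb E\,\mathrm{Re}\big[\mu(\Omega,u)\,e^{i\Omega(a+\langle u,\theta\rangle)/h}\big].\tag{9}$$
Moreover, $|\Omega|<T^{-\eta}$ has probability at most $CT^{-\eta r}\le CT^{-3}$.

**The shares.** Let $\nu$ be a fixed smooth even density supported in $[-1,1]$. We define a probability law $\mathbb Q$. Draw independently $A^\circ\sim q^\circ$, a uniform point $U$ of the unit ball, and $\Omega$. Given these, draw independent pairs $(\zeta_{j,0},\zeta_{j,1})$ for $j=1,\dots,J$. Both members of a pair have density $\nu(\cdot/\delta)/\delta$, and they are coupled to favor the congruence
$$\zeta_{j,1}+\langle U,\theta_j\rangle\equiv\zeta_{j,0}\pmod{2\pi h/|\Omega|}.\tag{10}$$
Precisely, take a maximal coupling of the residues of the two sides, and draw each variable from its conditional law given its residue.

The $l$-th Fourier coefficient of either residue has modulus $|\hat\nu(l\delta|\Omega|/h)|$. If $|\Omega|\ge T^{-\eta}$ and $l\ne0$, this is at most $C(|l|T^\eta)^{-r}$. Both residues are then within total variation distance $CT^{-3}$ of the uniform law. Hence,
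$$\mathbb Q\big(\text{(10) fails for some }j\big)\le C(J+1)T^{-3}\le T^{-2}.\tag{11}$$

**One reweighting for all locations.** For $v\in\mathcal G$, put
$$A_v=A^\circ+\sum_j\zeta_{j,b_j(v)},\qquad\Lambda_v=\mathrm{Re}\big[\mu(\Omega,U)\,e^{i\Omega(A_v+\langle U,\psi(v)\rangle)/h}\big].$$
For fixed $v$, the selected shares are i.i.d. and independent of $(A^\circ,U,\Omega)$ under $\mathbb Q$. Their sum is symmetric and lies in $[-1,1]$. Thus, $(A_v,U)$ is independent of $\Omega$, and its law is a sloped part $S_1$ that does not depend on $v$. By (9),
$$\mathbb E_{\mathbb Q}[\Lambda_v\mid A_v,U]=w_{\psi(v)}(A_v,U).$$
Therefore, $(1+\Lambda_v)\mathbb Q$ is a probability law under which $(A_v,U)$ has law $(1+w_{\psi(v)})S_1$.

When all the congruences (10) hold, $A_v+\langle U,\psi(v)\rangle\equiv A_0$ modulo $2\pi h/|\Omega|$, so $\Lambda_v=\Lambda_0$ for every $v$. Consider the single law $\mathbb Q'=(1+\Lambda_0)\mathbb Q$. By (11), for every $v$, the law of $(A_v,U)$ under $\mathbb Q'$ is within total variation distance $T^{-2}$ of $(1+w_{\psi(v)})S_1$. Since $|\Lambda_0|\le1/2$, it also lies between $S_1/2$ and $3S_1/2$.

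**The instances.** Let $\zeta\in\mathbb R^{2J}$ list all the shares. With probability $\lambda$, draw $W=(A^\circ,U,\zeta/(\delta\sqrt J))$ under $\mathbb Q'$. Otherwise, let $W=(A,0,0)$ with $(A,0)\sim S_0/(1-\lambda)$. Then $|W|\le12$, and $W$ has dimension $1+d+2J\le d_z$. Let $P$ be the law given by Lemma 5.

Let $e_v\in\{0,1\}^{2J}$ mark the coordinates $(j,b_j(v))$. Let $f_v$ and $f_*$ be the functions that Lemma 5 assigns to
$$p_v(x)=c_*\big(1,\;\psi(x),\;\delta\sqrt J\,e_v\big),\qquad p_*(x)=c_*\big(1,\;\psi(x),\;0\big).$$
With $E(x)=c_*e^{-|x|^2/2}$, the ratio $f_v(x,Z)/E(x)$ equals $A_v+\langle U,\psi(x)\rangle$ on the sloped part and $A$ on the flat part. So condition (i) of Lemma 4 holds with $\Delta=T^{-2}$. Since $|e_v|=\sqrt J$, condition (ii) holds with $\tau=30c_*J\delta$.

By (i) and Lemma 3(a, c), the $\alpha$-quantile of $f_v(x,Z)/E(x)$ lies in $[-1,1]$. Remark 2 and Lemma 5 therefore give $\|f_v\|_k\le B$, (A1) and (A2), for constants $c_*$ and $H_0$ that do not depend on $\eta$.

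**The regret.** The quantities $T\Delta$, $\Delta/\varepsilon_h$ and $1/|\mathcal G|$ tend to zero. So do
$$n\tau^2\le CJ^2T^{-2\eta}\qquad\text{and}\qquad Th^{2-s}/|\mathcal G|=Th^{\kappa+2}\le T^{-3\eta(\kappa+2)},$$
all uniformly in $n$. For large $T$, Lemma 4 gives
$$R^*_{T,n}\ge c\,T^{1-3\eta}\min\{n^{-1/2},\,T^{-1/(d+2-s)}\},$$
where $c$ depends on $\eta$ but not on $T$ or $n$. Since $\eta$ can be taken arbitrarily small, the theorem follows. ∎
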